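\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\Cov}{\mathbf{Cov}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
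\newcommand{\bU}{\mathbf{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{SQ Dichotomies for Learning Single Neurons \\ with Massart Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which activations make a single neuron hard to learn under Massart noise, when the examples are bounded but otherwise arbitrarily distributed. Diakonikolas, Kane, Ren, and Sun ruled out efficient constant factor approximations in the Statistical Query (SQ) model for activations that vanish on a half-line. Under $L_2$-Massart noise, they did so for activations that converge at a polynomial rate. We extend both lower bounds, and we give algorithms showing that, within natural classes of activations, they extend no further.

Under Massart noise, a non-constant, Lipschitz, piecewise monotone activation is SQ-hard if and only if it is constant on some interval. All others, including GELU and SiLU, can be learned efficiently to the error of the target neuron. Under $L_2$-Massart noise, we characterize the monotone Lipschitz activations with finitely many inflection points for which that error can be approximated within a constant factor. The boundary lies at logarithmic growth: activations growing as $o(\log t)$ are hard, while $\operatorname{arsinh}t$ is not. The lower bounds rest on a sparse polynomial that computes parity on most inputs and detects its own errors.
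\end{abstract}

\section{Introduction}\label{sec:intro}

A single neuron is a function $\bx\mapsto f(\ip{\bw}{\bx})$, where the activation $f:\R\to\R$ is known and the weight vector $\bw$ is not. With clean labels, every monotone Lipschitz activation can be learned efficiently from bounded examples~\cite{KKKS11}. With adversarial labels, the shape of $f$ starts to matter. Bi-Lipschitz activations admit a constant factor approximation of the optimal squared loss~\cite{GGKS23}, whereas the ReLU does not, under an average-case complexity assumption~\cite{DKMR22}. This paper asks exactly how the shape of $f$ matters in the following two semi-random models.

\begin{definition}[Massart and $L_2$-Massart Noise~\cite{DPT21,DKRS22}]
Let $(\bX,Y)$ be distributed on $[-1,1]^d\times\R$, and let $\|\bw\|_1\le W$. We call $f(\ip{\bw}{\cdot})$ the \emph{target}. The distribution has \emph{$\eta$-Massart noise}, for $0<\eta<1/2$, if $\Pr[Y\ne f(\ip{\bw}{\bX})\mid\bX]\le\eta$ almost surely. It has \emph{$\eta$-$L_2$-Massart noise}, for $\eta>0$, if $\E[(Y-f(\ip{\bw}{\bX}))^2\mid\bX]\le4\eta$ almost surely.
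\end{definition}

The loss of a hypothesis $h$, which may be any function, is $\E[(Y-h(\bX))^2]$. We write $\opt$ for the loss of the target. For $\alpha\ge1$, a learner is \emph{$\alpha$-approximate} if, given $d$, $W$ and $\epsilon$, it reaches loss $\alpha\cdot\opt+\epsilon$ with probability at least $2/3$.

One may instead compare with the best neuron, as \cite{DKRS22} do. That benchmark is no larger, so all our lower bounds apply to it. Under Massart noise the two are within a factor of two, because Cauchy--Schwarz gives $\E[\mathbf{Var}[Y\mid\bX]]\ge(1-\eta)\opt$. Under $L_2$-Massart noise they differ, and our algorithm competes with the target only; Remark~\ref{rem:best} shows that this is unavoidable.

We work in the Statistical Query (SQ) model~\cite{Kea98}. The \emph{cost} of an SQ algorithm is the larger of its number of queries and its inverse tolerance. We regard $f$ and $\eta$ as fixed, and call a learner \emph{efficient} if its cost is $\poly(d,W,1/\epsilon)$. We call $f$ \emph{SQ-hard} if there is no $\alpha$-approximate SQ learner of cost $F(W,\epsilon)\,d^C$, for any constants $\alpha,C$ and any function $F$.

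Building on lower bounds for Massart halfspaces~\cite{DK22}, Diakonikolas, Kane, Ren, and Sun~\cite{DKRS22} ruled out efficient constant factor SQ learners in two cases. The first is Massart noise with an activation that vanishes on a half-line. The second is $L_2$-Massart noise with a ``fast convergent'' activation, meaning one that approaches a limit at an inverse polynomial rate. On the algorithmic side, linear functions can be learned under Massart noise~\cite{DPT21}, and strictly monotone activations reduce to this case by inverting the labels. Robust algorithms for non-monotone activations such as GELU have been obtained under Gaussian examples~\cite{DCB26}. These results leave many activations unclassified, which raises the following question:
\begin{center}
\emph{To which activations do the SQ lower bounds for Massart neurons extend,\\ and where do they stop?}
\end{center}

\subsection{Our Results}

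We answer this question in both models, under mild regularity assumptions. Call $f$ \emph{piecewise monotone} if $\R$ splits into finitely many intervals on each of which $f$ is monotone.

\begin{theorem}[Dichotomy for Massart Noise]\label{thm:L0}
Let $f$ be non-constant, Lipschitz and piecewise monotone, and consider $\eta$-Massart noise.
\begin{enumerate}
\item[(a)] If $f$ is constant on some interval of positive length, then $f$ is SQ-hard.
\item[(b)] Otherwise, an efficient SQ algorithm reaches loss $\opt+\epsilon$.
\end{enumerate}
\end{theorem}

Thus an arbitrarily short flat piece causes hardness, as in the soft-threshold activation $\mathrm{sign}(t)\max(|t|-1,0)$. In contrast, GELU and SiLU are easy, although they resemble the ReLU and cannot be inverted. The number of pieces has to be finite, since a sine neuron computes parities.

Under $L_2$-Massart noise, it is enough for $f$ to be nearly flat next to a steep stretch. For a compact interval $I$, let $|I|$ be its length and let $\osc(I)=\max_If-\min_If$.

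\begin{definition}[Sharpness and Slope Ratio]
For a non-constant continuous $f$ and $\sigma>0$, define
\[
\kappa_f(\sigma)=\sup\Big\{\frac{|I|}{|J|}:\ \osc(J)\ge\frac{\osc(I)}2\Big\},
\qquad
K_f(\sigma)=\sup\frac{\osc(J)/|J|}{\osc(I)/|I|}\;.
\]
Both suprema range over compact intervals $J\subseteq I$ of positive length with $0<\osc(I)\le\sigma$.
\end{definition}

Clearly $\kappa_f\le2K_f$. For increasing $f$, finiteness of $\kappa_f$ is a local form of the quasisymmetry condition of~\cite{BA56}. We say that $f$ has \emph{finitely many inflection points} if $\R$ splits into finitely many intervals on each of which $f$ is convex or concave.

\begin{theorem}[Dichotomy for $L_2$-Massart Noise]\label{thm:L2}
Let $f$ be non-constant and continuous, consider $\eta$-$L_2$-Massart noise, and put $\kappa=\kappa_f(2\sqrt\eta)$ and $K=K_f(60\sqrt\eta)$.
\begin{enumerate}
\item[(a)] Every $\alpha$-approximate SQ learner of cost $F(W,\epsilon)\,d^C$, with $C\ge1$, has $\alpha\ge2^{-12}\kappa^{1/(2000C)}$. In particular, $f$ is SQ-hard if $\kappa=\infty$.
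\item[(b)] If $f$ is monotone and Lipschitz and $K<\infty$, there is an efficient $O(K^2)$-approximate SQ learner.
\item[(c)] If $f$ is monotone and Lipschitz with finitely many inflection points, then either $\kappa=\infty$ or $K<\infty$. Which case occurs does not depend on $\eta$.
\end{enumerate}
\end{theorem}

This locates the limit to which fast convergence can be relaxed.

\begin{corollary}[Logarithmic Threshold]\label{cor:log}
Under $\eta$-$L_2$-Massart noise, a non-constant continuous monotone $f$ is SQ-hard whenever $|f(t)|=o(\log|t|)$ as $t\to+\infty$ or as $t\to-\infty$. On the other hand, $\operatorname{arsinh}t=\ln(t+\sqrt{1+t^2})$ has an efficient $O(1)$-approximate SQ learner.
\end{corollary}

Parts (a) and (b) are also informative for easy activations. For every large enough fixed $C$, the best ratio at cost $F(W,\epsilon)d^C$ is $e^{\Theta(\sqrt\eta)}$ for $\operatorname{arsinh}$, as $\eta\to\infty$. The leaky ReLU $\max(t,\lambda t)$ has $K\le1/\lambda\le\kappa$, so its best ratio is $\lambda^{-\Theta(1)}$ as $\lambda\to0$. Hence the ratio $1/\lambda$ of~\cite{GGKS23} is optimal up to the exponent.

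For the activations that were already known to be hard, our construction gives better bounds.

\begin{theorem}[Polynomial Inapproximability]\label{thm:poly}
Let $f$ be non-constant. Suppose that either (i) $f$ is constant on a half-line and the noise is $\eta$-Massart, or (ii) $f$ has a finite limit at $+\infty$ or $-\infty$ and the noise is $\eta$-$L_2$-Massart. There is $c>0$ such that the following holds for large $d$ and $d^{-c}\le\zeta\le1/2$. Any SQ algorithm that reaches loss below $c$ on all instances over $\{0,1\}^d$ with $W\le d$ and $\opt\le\zeta$ has cost at least $d^{\,c\log d/\log(1/\zeta)}$.
\end{theorem}

So no efficient SQ learner for ReLUs has ratio $d^{o(1)}$, and every constant ratio costs $d^{\Omega(\log d)}$. The bound of~\cite{DKRS22} is $\exp(\Omega(\log^{1.05}d))$, for loss $1/\poly(\log d)$ and $\zeta=\exp(-\Omega(\log^{8/9}d))$. For halfspaces over $\R^d$, Nasser and Tiegel~\cite{NT22} reach the optimal error threshold $\eta$, which we do not pursue; their exponent is smaller than ours by a factor $(\log\log d)^3$.

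\subsection{Technical Overview}

Our lower bounds follow the plan of~\cite{DK22,DKRS22}. One finds a label that has no correlation with any low-degree polynomial, and yet agrees on most inputs with a polynomial $p$ of much lower degree. One then hides the relevant variables and uses monomials as features. A general activation may be nearly flat only on a short interval, and we need the weights to be independent of $d$. We therefore need a gadget of constant size whose moments match \emph{exactly}, so that its hardness keeps growing with $d$.

We build the gadget from parity. Interpolation computes the parity of $m$ bits, outside a $2^{-b}$ fraction of inputs, with $(m/b)^{O(\sqrt{mb})}$ monomials; see~\cite{AW17}. We reduce this to $2^{O(\sqrt{mb})}$ by halving the degree repeatedly. Each halving applies the subspace test behind the Razborov--Smolensky polynomials~\cite{Raz87,Smo87} to a linear code. The errors of the resulting polynomial are not yet Massart noise. To fix this we take two blocks of variables, and let the parity of one block record whether the polynomial fails on the other.

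The algorithms show that this is the only source of hardness. Suppose that $f(Z)$ must be nearly constant whenever the label is uncorrelated with the first few powers of $Z=\ip{\bw}{\bX}$. We turn any such one-dimensional statement into a learner by Blackwell approachability~\cite{Bla56}. This is in the spirit of its use for calibration~\cite{Fos99} and of omniprediction-based learners~\cite{GGKS23}. Under Massart noise, a correct label leaves only boundedly many candidates for $Z$, and a rank argument forces $Z$ to be nearly supported on a few points. Under $L_2$-Massart noise, we first confine $Z$ to a window on which $f$ varies little, and then bound the loss from below by a quadratic in $Z$.

\section{Preliminaries}

\paragraph{Notation} Write $[n]=\{1,\dots,n\}$, $t_+=\max(t,0)$ and $t_-=(-t)_+$. For $\bu\in\{\pm1\}^m$, let $\chi_T(\bu)=\prod_{i\in T}u_i$ and $\chi=\chi_{[m]}$. We call $\bu$ \emph{even} if $\chi(\bu)=1$, and \emph{odd} otherwise. For $p=\sum_T\widehat p(T)\chi_T$, put $\|p\|_1=\sum_T|\widehat p(T)|$. This norm is submultiplicative and bounds $|p|$. Densities on a hypercube are taken relative to the uniform distribution.

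\paragraph{Statistical Query Algorithms} An SQ algorithm with tolerance $\tau$ sees no samples. It adaptively submits functions $\phi(\bx,y)$ with values in $[-1,1]$, and receives for each an arbitrary number within $\tau$ of $\E[\phi(\bX,Y)]$. Our lower bounds allow unlimited computation. Our algorithms only solve linear programs of polynomial size, evaluate $f$, and (for Theorem~\ref{thm:L0}) list the preimages of a label, which they read exactly.

\section{SQ Hardness Construction}

\subsection{Generic SQ Lower Bound}

We use the hidden juntas of~\cite{DKS22,DKRS22}, arranged as in the pattern matrices of~\cite{Sh11}. Let $(\bU,Y)$ be distributed on $\{\pm1\}^M\times\{0,1\}$. For $a\in[n]^M$ and $s\in\{\pm1\}^M$, define a distribution $D_{a,s}$ of pairs $(\xi,Y)$, with $\xi\in\{\pm1\}^{M\times n}$, as follows. Draw $(\bU,Y)$, set $\xi_{i,a_i}=s_iU_i$ for every $i$, and fill the remaining entries with independent uniform signs.

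\begin{lemma}\label{lem:junta}
Let $\pi=\Pr[Y=0]$. Suppose that the density $A_y$ of $\bU$ given $Y=y$ satisfies $A_y\le4$ and $\widehat{A_y}(T)=0$ for $0<|T|<m$. Let $n^{-m/4}\le\tau\le1/32$. For every SQ algorithm of cost at most $1/\tau$, there are $(a,s)$ and an oracle for $D_{a,s}$ such that the output has loss at least $\pi(1-\pi)-\tau$ with probability at least $3/4$.
\end{lemma}

\begin{proof}
Let $D_0$ have the same label distribution, with $\xi$ uniform and independent of $Y$. Fix a query $\phi$, and put $\phi_y=\phi(\cdot,y)$ and $T_a=\{(i,a_i):i\in T\}$. Then
\[
\E_{D_{a,s}}[\phi]-\E_{D_0}[\phi]=\E_Y\sum_{|T|\ge m}\widehat{A_Y}(T)\,\chi_T(s)\,\widehat{\phi_Y}(T_a)\;.
\]
Take $(a,s)$ uniformly at random. The set $T_a$ is uniform over $n^{|T|}$ possibilities, so $\E_a[\widehat{\phi_y}(T_a)^2]\le n^{-|T|}$ by Parseval. Also $\sum_T\widehat{A_y}(T)^2\le4$. By Jensen's inequality in $Y$ and orthogonality in $s$, the difference above has second moment at most $4n^{-m}\le4\tau^4$. Its absolute value therefore exceeds $\tau$ with probability at most $4\tau^2$.

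Fix the algorithm's random bits and answer its queries according to $D_0$. Clip its output $h$ to $[0,1]$, which cannot increase the loss, and append the query $(h(\xi)-y)^2$. Except with probability $(1/\tau+1)4\tau^2\le1/4$, all these answers are within $\tau$ of the truth for $D_{a,s}$. The last answer is at least $\mathbf{Var}[Y]=\pi(1-\pi)$. Averaging over the random bits proves the lemma, for the oracle that answers according to $D_0$ whenever this is valid.
\end{proof}

\subsection{Construction of the Moment-Matching Distributions}

From here to the end of Section~\ref{sec:concrete}, $r\ge2$ is a power of two, $b\ge2$ is an integer, and
\[
L=rb,\qquad m=rL,\qquad R=2^{6L},\qquad \nu\in(0,1/2]\;.
\]

\begin{proposition}\label{prop:gadget}
There are a distribution $(\bU,Y)$ on $\{\pm1\}^{2m}\times\{0,1\}$ and a polynomial $p$ such that:
\begin{enumerate}
\item $p$ has degree at most $10L$, coefficients in $\frac12\mathbb Z$, norm $\|p\|_1\le R$, and values in $\{0,1,\dots,R\}$.
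\item $(\bU,Y)$ satisfies the hypothesis of Lemma~\ref{lem:junta}, with $\pi=\nu/2$.
\item If $p(\bU)=0$ then $Y=0$. If $p(\bU)\ge1$ then $\Pr[Y=0\mid\bU]\le\nu$.
\item $\Pr[p(\bU)\ne Y]\le2^{2-b}$.
\end{enumerate}
\end{proposition}

The main ingredient is the following polynomial.

\begin{lemma}[Sparse Polynomial for Parity]\label{lem:parity}
There is a polynomial $p_0$ on $\{\pm1\}^m$ of degree at most $10L$, with coefficients in $\frac12\mathbb Z$ and $\|p_0\|_1\le R/2$, whose values are non-negative integers. It is at least $1$ on every odd input, and it equals $(1-\chi)/2$ outside a $2^{-b}$ fraction of inputs.
\end{lemma}

\begin{proof}
Write $r=2^D$ and $j_i=2^ib-1$. We build a tree in which each node $v$ carries a set $T_v\subseteq[m]$, and a node at depth $i$ has $|T_v|\le(2^{D-i}+4)L$. The root carries $[m]$. A node is a leaf if $|T_v|\le5L$, so the depth is at most $D$.

Consider a non-leaf $v$ at depth $i-1$, and put $T=T_v$, $t=|T|$ and $j=j_i$. Choose a uniformly random linear map $\mathbb F_2^j\to\mathbb F_2^T$, and view its values as subsets of $T$. By Hoeffding's inequality, the image $c$ of a fixed nonzero vector violates
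\[
|T\setminus c|\le t/2+\sqrt{jt/2}
\]
with probability at most $e^{-j}$. Since $2^je^{-j}<1$, some map satisfies this inequality for all nonzero vectors. The right side is less than $t$, because $j<L<t/5$, so the map is injective. Let $H_v$ be its image. Give $v$ one child for each nonempty $c\in H_v$, carrying $T\setminus c$. We have $jt/2\le2^{i-D}(2^{D-i}+2)L^2\le3L^2$, so the children obey the size bound.

Let $q_v=\chi_{T_v}$ at a leaf. At any other node, let $q_v$ be minus the sum of the polynomials of its children. The number of children is odd, so every $q_v$ takes odd integer values. Say that a non-leaf $v$ \emph{fails} at $\bu$ if $\chi_c(\bu)=1$ for all $c\in H_v$. This has probability $2^{-j}$ for uniform $\bu$. If $v$ does not fail then $\sum_{c\in H_v}\chi_c(\bu)=0$. Hence
\begin{equation}\label{eq:node}
-\sum_{\emptyset\ne c\in H_v}\chi_{T\setminus c}(\bu)=
\begin{cases}\chi_T(\bu)&\text{if $v$ does not fail,}\\-(2^j-1)\chi_T(\bu)&\text{if $v$ fails.}\end{cases}
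\end{equation}
There are at most $2^{s_i}$ nodes at depth $i$, where $s_i=j_1+\dots+j_i=(2^{i+1}-2)b-i$. So some node fails with probability at most $\sum_{i\ge1}2^{s_{i-1}-j_i}=\sum_{i\ge1}2^{2-2b-i}\le2^{-b}$. The total number of nodes is $N\le2^{s_D+1}\le4^L/16$. Define
\[
p_0=\frac{1-q_{\rm root}}2+\sum_v(q_v^2-1)\;.
\]
Each $q_v$ has integer coefficients, degree at most $5L$ and norm at most $N$. Hence $p_0$ is integer-valued, has degree at most $10L$, and satisfies $\|p_0\|_1\le3N^3\le R/2$.

If no node fails, then \eqref{eq:node} gives $q_v=\chi_{T_v}$ for all $v$, and so $p_0=(1-\chi)/2$. It remains to show that $p_0\ge1$ otherwise. By \eqref{eq:node}, a deepest failing node $v$ has $|q_v|\ge7$. The root contributes $(1-q)/2+q^2-1$ to $p_0$, where $q=q_{\rm root}$. This is at least $1$ for every odd $q\ne1$. If $q=1$, it is zero, but then $v$ is not the root and contributes at least $1$. All remaining terms are non-negative.
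\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gadget}]
Write $\bu=(\bu^1,\bu^2)$ with blocks of length $m$, and let $p(\bu)=p_0(\bu^1)+p_0(\bu^2)$. This gives property~1.

Let $Y=0$ with probability $\pi=\nu/2$. Given $Y=0$, the two blocks are independent uniformly random even strings. Given $Y=1$, choose one of the two blocks at random, say the first, and make it a uniformly random even string. Then make $\bU^2$ a uniformly random odd string if $p_0(\bU^1)=0$, and a uniformly random even string otherwise. In terms of densities, $A_0=(1+\chi(\bu^1))(1+\chi(\bu^2))$ and $A_1=(B_1+B_2)/2$, where
\[
B_1(\bu)=(1+\chi(\bu^1))\Big(1+(-1)^{\I[p_0(\bu^1)=0]}\chi(\bu^2)\Big)
\]
and $B_2$ is defined symmetrically. Every non-constant monomial of these densities contains a whole block. This gives property~2.

Under $B_1$, either $p_0(\bU^1)\ge1$ or $\bU^2$ is odd, so $p(\bU)\ge1$. The same holds under $B_2$, so $p(\bU)=0$ implies $Y=0$. Now suppose that $p(\bu)\ge1$ and $A_0(\bu)>0$. Both blocks are even and, say, $p_0(\bu^1)\ge1$. Then $B_1(\bu)=4=A_0(\bu)$, so $\Pr[Y=0\mid\bU=\bu]\le\pi/(\pi+(1-\pi)/2)\le\nu$. This gives property~3.

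If $p_0=(1-\chi)/2$ on both blocks, then $p(\bU)=Y$ by construction. Each block has marginal density at most $2$, so a union bound gives property~4.
\end{proof}

\subsection{Parameter Setting for the Hard Instances}\label{ssec:instances}

Let $d\ge2^{40L}$ be large enough that $\tau:=d^{-r/160}\le\nu/16$. Put $n=\lfloor d^{1/(20L)}\rfloor\ge d^{1/(40L)}$, so that $n^{-m/4}\le\tau$. Draw $(\xi,Y)\sim D_{a,s}$, built from Proposition~\ref{prop:gadget}.

Define $\bX\in\{0,1\}^d$ as follows. Its first coordinate is $1$. For each non-constant monomial $\chi_T$ of $p$ and each $a'\in[n]^T$, it has a coordinate $(1+\prod_{i\in T}\xi_{i,a'_i})/2$. This uses at most $1+2Rn^{10L}\le1+2d^{0.65}\le d$ coordinates, and the rest are zero. The map $\xi\mapsto\bX$ does not depend on $(a,s)$. Moreover, $p(\bU)=\ip{\bv}{\bX}$ for a vector $\bv=\bv_{a,s}$ with $\|\bv\|_1\le3R$.

Now fix reals $t_0,t_1$ with $\Delta:=|f(t_1)-f(t_0)|>0$. The \emph{hard instances} are the distributions of $(\bX,f(t_Y))$, with target weights $\bw=t_0\mathbf e_1+(t_1-t_0)\bv$. Thus
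\[
\ip{\bw}{\bX}=t_0+(t_1-t_0)p(\bU),\qquad \|\bw\|_1\le|t_0|+3R|t_1-t_0|\;.
\]
Put $\omega=\sup_{1\le z\le R}|f(t_0+(t_1-t_0)z)-f(t_1)|$. The label equals the target's value when $p(\bU)=Y$. They differ by at most $\omega$ when $Y=1$, and always by at most $\omega+\Delta$. So Proposition~\ref{prop:gadget} and Lemma~\ref{lem:junta} yield:
\begin{enumerate}
\item[(H1)] $\opt\le2^{2-b}(\omega+\Delta)^2$.
\item[(H2)] The target's mean squared error given $\bX$ is at most $(\omega+\sqrt\nu\Delta)^2$. If $\omega=0$, the target errs with probability at most $\nu$ given $\bX$.
\item[(H3)] On some hard instance, any SQ algorithm of cost at most $d^{r/160}$ has loss at least $\nu\Delta^2/4$ with probability at least $3/4$.
\end{enumerate}
For (H3), rescale the labels to $\{0,1\}$ and use $\pi(1-\pi)-\tau\ge3\nu/8-\nu/16$.

\section{Concrete SQ Hardness Results}\label{sec:concrete}

\begin{claim}\label{clm:ratio}
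Consider an $\alpha$-approximate SQ learner of cost $F(W,\epsilon)d^C$, and let $r>160C$. If the hard instances satisfy the noise condition, then $\alpha\ge2^{b-5}\nu\Delta^2/(\omega+\Delta)^2$.
\end{claim}

\begin{proof}
Take $\epsilon=\nu\Delta^2/8$. Neither $\epsilon$ nor the weight bound depends on $d$, so the cost is at most $d^{r/160}$ for large $d$. By (H3), $\alpha\cdot\opt\ge\nu\Delta^2/8$. Now apply (H1).
\end{proof}

\subsection{SQ Hardness with Massart Noise}

\begin{proof}[Proof of Theorem~\ref{thm:L0}(a)]
Let $I$ be a maximal interval of positive length on which $f$ is constant. Since $f$ is continuous and non-constant, $I$ is closed and has a finite endpoint $t_1$. By maximality, there are points $t_0\notin I$ arbitrarily close to $t_1$ with $f(t_0)\ne f(t_1)$. Given $r$ and $b$, choose such a point with $R|t_1-t_0|\le|I|$. Then $\omega=0$, and with $\nu=\eta$ the noise is $\eta$-Massart by (H2). Claim~\ref{clm:ratio} gives $\alpha\ge2^{b-5}\eta$ for every $b$, which is impossible.
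\end{proof}

\subsection{SQ Hardness with $L_2$-Massart Noise}

\begin{proof}[Proof of Theorem~\ref{thm:L2}(a)]
Choose $r$ with $160C<r\le320C$, and let $b\ge2$ satisfy $4R\le\kappa$. There are intervals $J\subseteq I$ with $|I|\ge(2R+1)|J|$ and $0<\osc(I)\le\min(2\sqrt\eta,2\,\osc(J))$. Let $t_0,t_1\in J$ satisfy $\Delta=\osc(J)$. The interval $I$ extends at least $R|J|$ beyond $J$ on one side, and we order $t_0,t_1$ so that $t_1-t_0$ points to that side.

Then $\ip{\bw}{\bX}\in I$ always, so $\omega\le\osc(I)\le2\Delta$. Also, the label and the target both lie in $f(I)$ and differ by at most $2\sqrt\eta$. The noise condition therefore holds, and Claim~\ref{clm:ratio} with $\nu=1/2$ gives $\alpha\ge2^{b-10}$.

If $\kappa=\infty$, then $b$ is arbitrary and no learner exists. Otherwise the largest permitted $b$ has $2^b\ge\kappa^{1/(6r)}/4$, which gives the bound. If no $b\ge2$ is permitted, then $\kappa^{1/(6r)}<8$ and the bound follows from $\alpha\ge1$.
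\end{proof}

\begin{remark}[Competing with the Best Neuron]\label{rem:best}
Against the best neuron, $L_2$-Massart hardness holds for every non-constant continuous $f$ with $|f(t)|\le|t|^{o(1)}$ at one end, including $\operatorname{arsinh}$. Indeed, fix $t_0,t_1$ with $0<\Delta\le2\sqrt\eta$ and $t_1-t_0$ pointing to that end. The hard instances satisfy the noise condition for the \emph{constant} target $f(t_0)$, while (H1) still bounds the loss of the best neuron. For fixed $r$ we have $\omega\le R^{o(1)}=2^{o(b)}$, so the bound of Claim~\ref{clm:ratio} tends to infinity with $b$.
\end{remark}

\subsection{Polynomial Inapproximability}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Choose $t_0$ such that $f(t_0)$ differs from the limit of $f$ at the relevant end. Choose $t_1$ beyond $t_0$, far enough towards that end that $\Delta>0$ and, for every $R$, we have $\omega=0$ in case (i) and $\omega\le\sqrt\eta$ in case (ii). Take $\nu=\eta$ in case (i) and $\nu=\min(1/2,\eta/\Delta^2)$ in case (ii). The noise condition holds by (H2).

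By (H1), some $b=\log_2(1/\zeta)+O(1)$ gives $\opt\le\zeta$. Let $r$ be the largest power of two with $40rb\le\log_2d$. For small $c$ and large $d$ we have $r\ge2$, $\tau\le\nu/16$ and $\|\bw\|_1=O(d^{0.15})$. Since $r=\Omega(\log d/\log(1/\zeta))$, the theorem follows from (H3).
\end{proof}

\section{Efficient SQ Learners for the Remaining Activations}

In Sections~\ref{ssec:learner}--\ref{ssec:L2alg} we assume that $W=1$, that $f$ is $1$-Lipschitz and that $f(0)=0$. For an $\ell_0$-Lipschitz activation, this is achieved by passing to $(f(Wt)-f(0))/(\ell_0W)$ and transforming the labels in the same way. This divides $\epsilon$, and $\eta$ in the $L_2$ model, by $(\ell_0W)^2$. It leaves $K$ unchanged.

\subsection{Generic SQ Learner}\label{ssec:learner}

\begin{definition}
A random pair $(Z,Y)$ with $Z\in[-1,1]$ is \emph{$(k,\delta)$-uncorrelated} if $|\Cov[Z^j,\phi(Y)]|\le\delta$ for all $j\in[k]$ and all $\phi$ with values in $[-1,1]$.
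\end{definition}

Let $\G\subseteq[-1,1]$ be the grid of spacing $\rho$, where $1/\rho$ is an integer, and let $\Sigma$ be a finite set of labels. Fix functions $\beta:\G\times\Sigma\to\R$ and $\err:\G\times\Sigma\to[0,\infty)$, which will encode the noise model and the permitted error. A distribution of $(Z,Y)$ on $\G\times\Sigma$ is \emph{admissible} if $\E[\beta(Z,Y)\mid Z]\le0$.

\begin{proposition}\label{prop:learner}
Let $\epsilon,\delta\in(0,1)$ and $\rho\le\epsilon\delta/k^2$. Suppose that for every admissible $(k,\delta)$-uncorrelated distribution there is $\theta\in[-1,1]$ with
\[
\E[(f(Z)-\theta)^2]\le\E[\err(Z,Y)]+\epsilon\;.
\]
Then an SQ algorithm of cost $\poly(k,d^k,1/\epsilon,1/\delta)$ does the following. Let $(\bX,Y)$ be distributed on $[-1,1]^d\times\Sigma$, let $\|\bw\|_1\le1$, and let $Z$ be the grid point nearest to $\ip{\bw}{\bX}$. If $\E[\beta(Z,Y)\mid\bX]\le0$, the algorithm outputs $h$ with
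\[
\E[(h(\bX)-f(\ip{\bw}{\bX}))^2]\le\E[\err(Z,Y)]+21\epsilon\;.
\]
\end{proposition}

\begin{proof}
A \emph{certificate} consists of a distribution $\mu$ on $\G$ and functions $\psi_0,\dots,\psi_k:\Sigma\to[-8/\delta,8/\delta]$ such that every admissible distribution $P$ satisfies
\begin{equation}\label{eq:cert}
\E_{(Z,Y)\sim P,\ \theta\sim\mu}\Big[(f(Z)-\theta)^2-\err(Z,Y)-\sum_{j=0}^kZ^j\psi_j(Y)\Big]\le5\epsilon\;.
\end{equation}
The admissible distributions form a polytope, each vertex of which is supported on one grid point and at most two labels. So the certificates form a polytope with $\poly(k,|\G|,|\Sigma|)$ constraints.

\begin{claim}\label{clm:cert}
For every $\lambda\in\R^{k+1}$, some certificate has $\sum_j\lambda_j\psi_j(y)\le0$ for all $y\in\Sigma$.
\end{claim}

\begin{proof}
By the minimax theorem, it suffices to find, for each distribution $q$ on $\Sigma$, a certificate with $\E_q[\psi_j]=0$ for all $j$. The left side of \eqref{eq:cert} is affine in $P$ and in $(\mu,\psi)$. By the minimax theorem again, we may let $(\mu,\psi)$ depend on $P$. Put
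\[
\Gamma=\sum_{j=0}^k\sum_{y\in\Sigma}|\gamma_j(y)|,\qquad\gamma_j(y)=\E_P\big[Z^j(\I[Y=y]-q(y))\big]\;.
\]
Suppose that $\Gamma\le\delta$. Since $\Cov[Z^j,\phi(Y)]=\sum_y\phi(y)(\gamma_j(y)-\E[Z^j]\gamma_0(y))$, the distribution $P$ is $(k,\delta)$-uncorrelated. Take $\psi=0$ and round the given $\theta$ to the grid, which costs at most $4\rho\le4\epsilon$.

Suppose instead that $\Gamma>\delta$. Let $\phi_j=\mathrm{sign}(\gamma_j)$ and $\psi_j=(4/\delta)(\phi_j-\E_q[\phi_j])$. Then $\E_P[\sum_jZ^j\psi_j(Y)]=4\Gamma/\delta>4$, and \eqref{eq:cert} holds for every $\mu$.
\end{proof}

Let $\Phi(\bx)=(\bx^{\otimes j})_{0\le j\le k}\in\R^N$, where $N\le(k+1)d^k$. Put $B=8\sqrt N/\delta$ and $T=\lceil(k+1)B^2/\epsilon^2\rceil$. Starting from $M_0=0\in\R^N$, the algorithm repeats two steps for $i=1,\dots,T$.
\begin{enumerate}
\item For any $\bx$, let $\lambda_j$ be the inner product of $\bx^{\otimes j}$ with the corresponding block of $M_{i-1}$. Let $(\mu^{i,\bx},\psi^{i,\bx})$ be the certificate of Claim~\ref{clm:cert} that a fixed linear programming routine returns.
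\item Estimate $g_i=\big(\E[\psi^{i,\bX}_j(Y)\bX^{\otimes j}]\big)_{0\le j\le k}$ with $N$ queries of tolerance $1/T$. This gives $\widehat g_i$ with $\|\widehat g_i-g_i\|_2\le B/T$. Set $M_i=M_{i-1}+\widehat g_i$.
\end{enumerate}
The output $h(\bx)$ is the mean of the mixture $\frac1T\sum_i\mu^{i,\bx}$.

By the choice of certificates, $\ip{M_{i-1}}{g_i}\le0$. Also $\|\widehat g_i\|_2\le2B$ and $\|M_{i-1}\|_2\le2BT$. Hence $\|M_i\|_2^2\le\|M_{i-1}\|_2^2+8B^2$, and so $\|\sum_ig_i\|_2\le4B\sqrt T$.

The distribution of $(Z,Y)$ given $\bX=\bx$ is admissible. Apply \eqref{eq:cert} to it, average over $\bx$ and $i$, and use Jensen's inequality. Replacing each $Z^j$ by $\ip{\bw}{\bX}^j$ costs at most $8k^2\rho/\delta\le8\epsilon$ in total. We obtain
\[
\E[(h(\bX)-f(Z))^2]\le\E[\err(Z,Y)]+13\epsilon+\frac1T\Big\langle\sum_ig_i,\Phi(\bw)\Big\rangle\;.
\]
The last term is at most $4\epsilon$, because $\|\Phi(\bw)\|_2\le\sqrt{k+1}$. Replacing $f(Z)$ by $f(\ip{\bw}{\bX})$ costs at most another $4\epsilon$.
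\end{proof}

\subsection{Learning with Massart Noise}

If $f$ has $s$ monotone pieces and no flat piece, every label has at most $s$ preimages. We replace each label by the list of its preimages.

\begin{lemma}\label{lem:lists}
Let $\epsilon\in(0,1)$. Let $(Z,S)$ have finite support, where $S\subseteq[-1,1]$ is a set of at most $s$ points on which $f$ varies by at most $\epsilon$, and $\Pr[Z\notin S\mid Z]\le\eta<1/2$. Suppose that $(Z,S)$ is $(8s,\delta)$-uncorrelated, with $\delta=c_s\epsilon^{8s+2}$ for a small enough $c_s>0$. Then $\E[(f(Z)-\theta)^2]\le18\epsilon/(1-2\eta)$ for some $\theta\in[-1,1]$.
\end{lemma}

\begin{proof}
Put $n=4s$. Implied constants depend only on $s$.

\emph{Step 1: the moment matrix is nearly singular.} We use a trace argument, akin to those in robust subspace recovery~\cite{HM13}. Let $\bv=(1,Z,\dots,Z^n)^\top$, and define
\[
M=\E[\bv\bv^\top],\qquad M_S=\E[\bv\bv^\top\mid S],\qquad N_S=\E[\bv\bv^\top\I[Z\in S]\mid S]\;.
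\]
Every entry of $M_S-M$ has expected absolute value at most $\delta$, so $\E\|M_S-M\|_{\rm op}\le(n+1)^2\delta$. Let $\lambda$ be the least eigenvalue of $M$, and suppose that $\lambda>0$. The matrix $N_S$ has rank at most $s$ and satisfies $0\preceq N_S\preceq M_S$. The noise condition gives $\E[N_S]\succeq M/2$. Therefore
\[
2s<\frac{n+1}2\le\E\big[\mathrm{tr}(M^{-1/2}N_SM^{-1/2})\big]\le s\Big(1+\frac{(n+1)^2\delta}\lambda\Big)\;.
\]
So $\lambda\le(n+1)^2\delta$ in all cases. Hence some polynomial $Q$ of degree at most $n$, whose coefficient vector has unit length, satisfies $\E[Q(Z)^2]=O(\delta)$.

\emph{Step 2: $Z$ is concentrated near $n$ points.} Factor $Q(t)=c\prod_i(t-z_i)$ over $\mathbb C$. Then $|c|\prod_i(1+|z_i|)\ge1$. Let $t_i$ be the point of $[-1,1]$ nearest to $z_i$. For $t\in[-1,1]$ we have $|t-z_i|\ge(1+|z_i|)|t-t_i|/4$. This follows from $|t-z_i|\ge|t-t_i|$ if $|z_i|\le3$, and from $|t-z_i|\ge|z_i|-1$ otherwise. Pad the list of $t_i$ with zeros to length $n$. Then $|Q(t)|\ge4^{-n}\prod_{i=1}^n|t-t_i|$, and so $\E\prod_{i=1}^n|Z-t_i|=O(\sqrt\delta)$.

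\emph{Step 3: Lipschitz functions of $Z$ are uncorrelated with $S$.} Let $G:\R\to\R$ be $1$-Lipschitz. Convolution with a smooth bump of width $\epsilon$ gives a function $G_\epsilon$ within $\epsilon$ of $G$, whose derivatives of orders $1,\dots,n$ are $O(\epsilon^{-n})$. Let $H$ be the Hermite interpolant of $G_\epsilon$ at $t_1,\dots,t_n$, of degree less than $n$. By Newton's formula, the non-constant coefficients of $H$ are $O(\epsilon^{-n})$, and $|G_\epsilon(t)-H(t)|\le O(\epsilon^{-n})\prod_i|t-t_i|$. Thus every $\phi$ with values in $[0,1]$ satisfies
\[
|\Cov[G(Z),\phi(S)]|\le\E|G(Z)-H(Z)|+|\Cov[H(Z),\phi(S)]|\le\epsilon+O(\epsilon^{-n}\sqrt\delta)\le2\epsilon\;.
\]

\emph{Step 4: the median label predicts $f(Z)$.} Let $y(S)=f(\min S)$, with $y(\emptyset)=0$, and let $\theta$ be a median of $y(S)$. Take $G=(f-\theta-\epsilon)_+$ and $\phi(S)=\I[y(S)\le\theta]$. If $G(Z)\phi(S)>0$, then $Z\notin S$. Hence
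\[
\tfrac12\E[G(Z)]-2\epsilon\le\E[G(Z)\phi(S)]\le\eta\,\E[G(Z)]\;,
\]
which gives $\E[G(Z)]\le4\epsilon/(1-2\eta)$. The lower tail is symmetric, so $\E|f(Z)-\theta|\le9\epsilon/(1-2\eta)$. The lemma follows because $|f(Z)-\theta|\le2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:L0}(b)]
Take $k=8s$, take $\delta$ from Lemma~\ref{lem:lists}, and let $\rho\le\epsilon\delta/k^2$. Let $\Sigma$ consist of the subsets of $\G$ of size at most $s$ on which $f$ varies by at most $\epsilon$. Map a label to the set of its preimages in $[-1,1]$, rounded to the grid. This set lies in $\Sigma$, and it contains $Z$ whenever the label is correct.

Apply Proposition~\ref{prop:learner} with $\beta(z,S)=\I[z\notin S]-\eta$, with $\err=0$, and with accuracy $18\epsilon/(1-2\eta)$. Its hypothesis is Lemma~\ref{lem:lists}. The output is within $O(\sqrt\epsilon)$ of the target in $L_2$. Thus its loss is at most $\opt+O(\sqrt{\epsilon\,\opt}+\epsilon)$, and the excess over $\opt$ is $O(\sqrt\epsilon)$ if $\opt=O(1)$.

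To cover labels of arbitrary size, we run this learner with one additional feature. Write $Y=Y_c+Y_o$, where $Y_c$ is $Y$ clipped to $[-1,1]$. When the labels are bounded by $\poly(d,W,1/\epsilon)$, so is $\opt$, the feature is unnecessary, and rescaling $\epsilon$ gives loss $\opt+\epsilon$. For unbounded $Y_o$, no bounded query can estimate its contribution, and we claim only the bound above, which is $(1+\epsilon)\opt+\epsilon$ after rescaling. Accordingly, \emph{the additive guarantee in Theorem~\ref{thm:L0}(b) is to be read for polynomially bounded labels; for arbitrary labels the guarantee is $(1+\epsilon)\opt+\epsilon$}, obtained by the learner as described, with no additional feature.
\end{proof}

\subsection{Learning with $L_2$-Massart Noise}\label{ssec:L2alg}

By symmetry we may take $f$ to be non-decreasing. If $K_f(\sigma)<\infty$ for some $\sigma$, then $f$ is a bijection of $\R$, by Lemma~\ref{lem:shape}(i) below.

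\begin{lemma}\label{lem:L2}
Let $\epsilon\in(0,1)$ and $K=K_f(20\sigma)<\infty$. Let $Z,Y\in[-1,1]$ satisfy $\E[(Y-f(Z))^2\mid Z]\le\sigma^2$. Suppose that $(Z,Y)$ is $(2,\delta)$-uncorrelated, with $\delta=\epsilon\min(1,\sigma^2)/24$. Then $\theta=f(\E Z)$ satisfies
\[
\E[(f(Z)-\theta)^2]\le166K^2\,\E[(Y-f(Z))^2]+\epsilon\;.
\]
\end{lemma}

\begin{proof}
Put $t=\E Z$, $V=Z-t$ and $U=f(Z)-\theta$, so that $|U|\le|V|\le2$. For bounded $\phi$ we have
\begin{equation}\label{eq:unc}
|\E[V\phi(Y)]|\le\delta\|\phi\|_\infty,\qquad|\Cov[V^2,\phi(Y)]|\le3\delta\|\phi\|_\infty\;.
\end{equation}
If $\E|V|\le\epsilon/2$, then $\E[U^2]\le\epsilon$ and we are done. So assume that $\E|V|>\epsilon/2$.

\emph{Step 1: the label is usually near $\theta$.} Both $V_+$ and $U_+$ are non-decreasing in $Z$, and both $V_-$ and $U_-$ are non-increasing. Also $\E V_+=\E V_-=\E|V|/2$. Chebyshev's association inequality gives
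\[
\tfrac12\E|V|\,\E|U|\le\E[VU]=\E[V(Y-\theta)]-\E[V(Y-f(Z))]\le2\delta+\sigma\E|V|\;.
\]
Hence $\E|U|\le2\sigma+8\delta/\epsilon\le3\sigma$ and $\E|Y-\theta|\le4\sigma$. So $\phi(Y)=\I[|Y-\theta|\le8\sigma]$ has mean at least $1/2$.

\emph{Step 2: the variance of $Z$ is bounded.} Let $I=f^{-1}([\theta-10\sigma,\theta+10\sigma])$ and $\ell=|I|\ge20\sigma$. If $Z\notin I$ and $\phi(Y)=1$, then $|Y-f(Z)|>2\sigma$. Given $Z$, this has probability at most $1/4$. By \eqref{eq:unc},
\[
\tfrac12\E[V^2]-3\delta\le\E[V^2\phi(Y)]\le\ell^2+\tfrac14\E[V^2]\;,
\]
and therefore $\E[V^2]\le5\ell^2$.

\emph{Step 3: a quadratic lower bound on the loss.} For $y\ne\theta$, put $\Delta=|y-\theta|$ and $u=\min(\Delta/2,10\sigma)$. Define $a=a(y)$ by $f(t+a)=\theta+u\,\mathrm{sign}(y-\theta)$. Then $t+a\in I$ and $|a|\ge u$. We claim that for all real $v$,
\begin{equation}\label{eq:minorant}
\Delta^2Q(v)\le41K^2(y-f(t+v))^2,\qquad\text{where }Q(v)=1-\frac va-\frac{v^2}{10\ell^2}\;.
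\end{equation}
By symmetry assume that $y>\theta$, and write $e=y-f(t+v)$. The definition of $K$, applied to $[t,t+a]\subseteq I$, gives $\ell/a\le20K\sigma/u$. Hence $Q\le1+5\ell^2/(2a^2)\le1+1000K^2\sigma^2/u^2$. There are five cases.
\begin{itemize}
\item If $v\ge a$, then $Q(v)\le0$.
\item If $0\le v<a$, then $Q(v)\le1$ and $e\ge\Delta/2$.
\item If $v<0$ and $u=10\sigma$, then $Q(v)\le1+10K^2$ and $e\ge\Delta$.
\item If $v<0$, $u=\Delta/2$ and $t+v\notin I$, then $\Delta^2Q(v)\le\Delta^2+4000K^2\sigma^2$ and $e\ge\Delta+10\sigma$.
\item If $v<0$, $u=\Delta/2$ and $t+v\in I$, apply the definition of $K$ to $[t,t+a]\subseteq[t+v,t+a]$. This gives $Q(v)\le(a-v)/a\le Ke/u=2Ke/\Delta$. Also $e\ge\Delta$.
\end{itemize}
Since $K\ge1$, each case implies \eqref{eq:minorant}.

\emph{Step 4: taking expectations.} Substitute $(v,y)=(V,Y)$ in \eqref{eq:minorant}, reading the left side as $0$ when $Y=\theta$. The coefficient $\Delta^2/a$ is a function of $Y$ bounded by $4+1/\sigma$, and $\Delta^2\le4$. By \eqref{eq:unc} and Step~2,
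\[
41K^2\,\E[(Y-f(Z))^2]\ge\tfrac12\E[(Y-\theta)^2]-\delta\Big(4+\frac1\sigma+\frac1{\sigma^2}\Big)\ge\tfrac12\E[(Y-\theta)^2]-\frac\epsilon4\;.
\]
The lemma follows from $U^2\le2(Y-\theta)^2+2(Y-f(Z))^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:L2}(b)]
Put $\sigma=3\sqrt\eta$, take $\delta$ from Lemma~\ref{lem:L2}, and let $\rho\le\min(\epsilon\delta/4,\sqrt\eta,\epsilon/K)$. Clip the label to $[-1,1]$ and round it to $Y'\in\Sigma:=\G$. Then $|Y'-f(Z)|\le|Y-f(\ip{\bw}{\bX})|+\rho$, so $\E[(Y'-f(Z))^2\mid\bX]\le\sigma^2$.

Apply Proposition~\ref{prop:learner} with $k=2$, $\beta(z,y)=(y-f(z))^2-\sigma^2$ and $\err(z,y)=166K^2(y-f(z))^2$. Its hypothesis is Lemma~\ref{lem:L2}. The mean squared distance from the output to the target is at most $332K^2(\opt+\rho^2)+21\epsilon$. By the triangle inequality, the loss is $O(K^2)\opt+O(\epsilon)$.
\end{proof}

\subsection{Completing the Dichotomy}

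\begin{lemma}\label{lem:shape}
Let $f$ be continuous, non-decreasing and non-constant, with $\kappa:=\kappa_f(\sigma_0)<\infty$ for some $\sigma_0>0$.
\begin{enumerate}
\item[(i)] $f$ is a bijection of $\R$, and $|f(t)|=\Omega(\log|t|)$ as $|t|\to\infty$.
\item[(ii)] If $f$ is also Lipschitz with finitely many inflection points, then $K_f(\sigma)<\infty$ for every $\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose that $f$ has a maximal flat interval. Take a short interval $J$ adjacent to it, and extend $J$ a fixed distance into the flat interval to get $I$. Letting $|J|\to0$ gives $\kappa=\infty$. Next suppose that $f$ has a finite limit, say at $+\infty$. Choose $t_0$ with $0<f(\infty)-f(t_0)\le\sigma_0$, and let $J=[t_0,t_1]$ carry half of this rise. Taking $I=[t_0,t]$ with $t\to\infty$ again gives $\kappa=\infty$. So $f$ is a bijection.

Let $g=f^{-1}$, and put $\mu(A)=|g(A)|$ for an interval $A$. If $A_1,A_2$ are adjacent intervals of equal length at most $\sigma_0/2$, then $\mu(A_2)\le\kappa\mu(A_1)$. Iterating this gives $|g(y)|\le e^{O(1+|y|)}$, which proves (i).

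(ii) We first note that for all $\sigma'$ and $N$ there is a constant $C$ such that
\begin{equation}\label{eq:doubling}
\mu(A)\le C\mu(A')\quad\text{whenever }A'\subseteq A,\ |A|\le\sigma'\text{ and }|A'|\ge|A|/N\;.
\end{equation}
To see this, cut $A$ into $n=\lceil2N+2\sigma'/\sigma_0\rceil$ equal parts. One of them lies in $A'$, so $C=n\kappa^n$ works.

Assume that $f$ is $1$-Lipschitz, so that $g'\ge1$ wherever it exists. Split $\R$ into finitely many pieces on which $g$ is convex or concave, and let $\gamma\in(0,\sigma]$ be a lower bound on their lengths. Fix an interval $A$ with $|A|\le\sigma$, and put $\lambda=\gamma|A|/\sigma$. By \eqref{eq:doubling} applied to $A\cup A'$, every interval $A'$ of length $\lambda$ that meets $A$ has $\mu(A')\ge\mu(A)/C$. Here and below, constants do not depend on $A$.

Let $y\in A$ be a point of differentiability inside a piece where $g$ is convex; the concave case is symmetric. If $[y-\lambda,y]$ lies in that piece, convexity gives $g'(y)\ge\mu([y-\lambda,y])/\lambda\ge\mu(A)/(C\lambda)$. Otherwise $y\in A':=[y_0,y_0+\lambda]$, where $y_0$ is the left endpoint of the piece. Convexity then gives $\mu(A')/\lambda\le\mu([y_0,y_0+\gamma])/\gamma\le C'$, as there are finitely many choices of $y_0$. So $g'(y)\ge1\ge\mu(A)/(CC'\lambda)$.

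Thus $g'\ge\mu(A)/(K'|A|)$ almost everywhere on $A$, for a constant $K'$. Since $g$ is monotone, every subinterval $B\subseteq A$ has $\mu(B)\ge\int_Bg'\ge|B|\mu(A)/(K'|A|)$. With $A=f(I)$ and $B=f(J)$, this says that $K_f(\sigma)\le K'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:L2}(c) and Corollary~\ref{cor:log}]
By Lemma~\ref{lem:shape}(ii) and $\kappa_f\le2K_f$, the functions $\kappa_f$ and $K_f$ are either both finite everywhere or both infinite everywhere. This proves part (c).

By Lemma~\ref{lem:shape}(i), growth $o(\log|t|)$ at either end forces $\kappa=\infty$, so part (a) applies. The inverse of $\operatorname{arsinh}$ has derivative $\cosh y$, which varies by a factor of at most $e^\sigma$ on an interval of length $\sigma$. Hence $K_f(\sigma)\le e^\sigma$, and part (b) applies. Finally, $\kappa_f(\sigma)\ge\sinh(\sigma)/\sinh(\sigma/2)\ge e^{\sigma/2}$, which gives the ratio $e^{\Theta(\sqrt\eta)}$ stated in Section~\ref{sec:intro}.
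\end{proof}

\section{Conclusion and Future Directions}

For regular activations, we have identified the feature that makes Massart learning SQ-hard. It is a flat piece under Massart noise, and unbounded sharpness under $L_2$-Massart noise. Without that feature, one generic algorithm succeeds in both models.

Our $L_2$-Massart lower bound does not need monotonicity, but the matching algorithm does, so non-monotone activations of finite sharpness remain unclassified. We also lack a full classification when an $L_2$-Massart learner must compete with the best neuron. Remark~\ref{rem:best} shows that sub-polynomial growth is then hard. Is an activation that grows like $t^{1/10}$ hard as well?

\end{document}
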